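# The Exact Worst-Case Price of Multi-Shot Decomposition in Reinforcement Learning Under Temporal Logic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-shot pruning enforces a bounded temporal logic constraint with probability $p$ in every learning episode. It cuts the episode into $N$ shots and classifies the states at each cut as accepting or trash. We determine exactly how reliable a system must be, in the worst case, for such a decomposition to exist, even when the accepting states may be split into $m$ grades. For $N\ge2$ and $0<p<1$, a decomposition exists whenever the robust failure probability from every initial state is at most

$$\varepsilon^*(N,m,p)=\max_{z>0}\left[\Big(1-\frac1{1+z+\dots+z^m}\Big)^{N-1}-p\,z^{N-1}\right].$$

For every larger bound, there is a known finite Markov chain with several initial states on which all choices of cuts and grades fail. The original method is the case $m=1$, where $\varepsilon^*=(1-p^{1/N})^N$. The lower bound follows from a sharp inequality for staircases between convex curves. Our results concern the satisfaction guarantee and make no claim about the learned reward.

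## I. Introduction

A reinforcement learning (RL) agent that trains on a physical system may have to respect a specification before it has learned anything. Shields achieve this by restricting its actions [3]. For probabilistic specifications, recent work has identified conflicts between safety and permissiveness [4] and has constructed approximately optimal shields for uncertain models [5].

Lin, Koochakzadeh, Yazıcıoğlu and Aksaray [1], building on [2], consider bounded temporal logic (TL) constraints when only intervals for the transition probabilities are known. Their one-shot algorithm hands control to a fallback policy as soon as no action passes a pruning test, and the fallback keeps control until the task is decided. Their multi-shot algorithm returns control to the learner at prescribed time stamps, and it earns higher rewards in their experiments. Its guarantee requires a stronger hypothesis, involving thresholds whose product is the desired probability. They leave the best choice of time stamps and thresholds open.

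Related compressions of a value function occur in compositional RL [6], piecewise-constant barrier functions [7] and finite abstractions [8]. Rounding probabilities to a geometric grid is a standard device in approximate counting [9]. The closest precedent we know for the loss studied here is in cryptography: an $r$-round public-coin proof with soundness error $\varepsilon$ has round-by-round soundness error about $\varepsilon^{1/r}$ [10]. Our case $m=1$ is a sharp form of that observation. We know of no earlier exact trade-off for more than two classes of states.

This paper asks how far the multi-shot guarantee can be improved. It adds the following to [1].

1. We allow $m$ accepting grades at each time stamp. Explicit grades, independent of the model, work whenever the robust failure probability is at most $\varepsilon^*(N,m,p)$.
2. We prove a matching lower bound for all $N\ge2$ and $m\ge1$. It holds even when the dynamics are known and the time stamps and grades are chosen afterwards. As in [1], the guarantee is required from every initial state.
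3. For $m=1$, known dynamics and a single initial state, we find the exact threshold at fixed time stamps. It is larger, but still of order $(1-p)^N$.

## II. Preliminaries: Time-Total Product MDP

We recall the model of [1]. A finite Markov decision process (MDP) has a lower and an upper bound on each transition probability. A successor distribution is *admissible* if it respects these bounds, and the true distributions are admissible. The MDP is multiplied by a total automaton for the constraint and by a clock $t\in\{0,\dots,T\}$.

Let $S_0$ be the set of initial product states. In [1] it contains one state for each MDP state. Let $S_t$ be the set of product states reachable at time $t$. Every state of $S_T$ is accepting or trash, and $F\subseteq S_T$ denotes the accepting ones.

**Definition 1 (Robust backup, risk).** For $v:S_{t+1}\to\mathbb R$ and $s\in S_t$, let

$$(Bv)(s)=\max_{\text{actions}}\ \min_{\hat\Delta\text{ admissible}}\ \sum_{s'}\hat\Delta(s')v(s').$$

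Set $f_T=\mathbf 1_F$ and $f_t=Bf_{t+1}$. The *risk* of the instance is $\max_{s\in S_0}(1-f_0(s))$.

The operator $B$ is monotone, and $B(c+dv)=c+dBv$ for constants $c$ and $d\ge0$.

Throughout, $p=Pr_{des}\in(0,1)$, $N\ge2$ and $n=N-1$. Given time stamps $0=t_0<\dots<t_N=T$, we write $B_i=B^{t_i-t_{i-1}}$ for the backup through shot $i$.

The one-shot guarantee of [1] requires risk at most $1-p$. For the multi-shot algorithm, take thresholds $Pr_i\in(0,1]$ with product $p$, and define

$$A_N=F,\qquad A_{i-1}=\{s\in S_{t_{i-1}}:(B_i\mathbf 1_{A_i})(s)\ge Pr_i\}.\tag{1}$$

The hypothesis of [1, Theorem 2] amounts to $A_0=S_0$.

## III. Problem Statement

**Definition 2 (Graded decomposition).** An *$(N,m)$-decomposition* consists of time stamps and functions $v_i:S_{t_i}\to[0,1]$ such that

- $v_0\equiv p$ and $v_N=\mathbf 1_F$;
- $v_{i-1}\le B_iv_i$ for $i=1,\dots,N$;
- each of $v_1,\dots,v_{N-1}$ takes at most $m$ distinct positive values, called *grades*.

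For $m=1$ this is equivalent to the hypothesis of [1]. If $A_0=S_0$, take $v_i=(\prod_{j>i}Pr_j)\mathbf 1_{A_i}$. Conversely, suppose $v_i=c_i\mathbf 1_{A_i'}$ is a decomposition. Since $v_0>0$, all the sets $A_i'$ are nonempty and $0<c_{i-1}\le c_i$. With $Pr_i=c_{i-1}/c_i$, backward induction gives $A_i\supseteq A_i'$.

The definition also covers abstractions that partition each $S_{t_i}$ into $m$ cells and one discarded cell, and assign to each retained cell the smallest backed-up value of its members.

**Problem 1.** Find the largest $\varepsilon$ such that every instance with $T\ge N$ and risk at most $\varepsilon$ has an $(N,m)$-decomposition.

## IV. Proposed Approach

### A. Reinforcement Learning with Graded Pruning

A decomposition yields the following extension of multi-shot pruning.

> **Alg. 1: Learning with graded pruning, shot $i$**
>
> *Offline:* compute $g_t=B^{t_i-t}v_i$ for $t_{i-1}\le t\le t_i$.
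>
> 1. At time $t_{i-1}$, store $\theta=v_{i-1}(s)$, where $s$ is the current state.
> 2. At time $t$, permit an action if all its possible successors $s'$ satisfy $g_{t+1}(s')\ge\theta$. Let the learner choose any permitted action.
> 3. If none is permitted, use actions attaining the maximum in $Bg_{t+1}$ for the rest of the shot.

The stored threshold has at most $m+1$ values. Thus $m$ governs the memory that the learner must add to its state.

**Lemma 1.** *Given an $(N,m)$-decomposition, Alg. 1 satisfies the constraint with probability at least $p$ in every episode, for every learner.*

*Proof.* We follow the argument of [1]. Let $\tau$ be the time at which step 3 begins, with $\tau=t_i$ if it never does. We have $g_{t_{i-1}}(s_{t_{i-1}})\ge\theta$, and permitted actions preserve this inequality. Hence $g_\tau(s_\tau)\ge\theta$. From $\tau$ onward, $g_t(s_t)$ is a submartingale because the true distributions are admissible. It follows that $v_i(s_{t_i})$, $i=0,\dots,N$, is a submartingale. It starts at $p$ and ends at the indicator of satisfaction. ∎

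### B. Choice of the Grades

For $z>0$, put

$$P=1+z+\dots+z^m,\qquad a=a(z)=1-\frac1P,\qquad b=b(z)=1-\frac{z^m}P.$$

Then $a=zb$, and

$$\varepsilon^*(N,m,p)=\max_{z>0}\,(a^n-pz^n).\tag{2}$$

The maximum is attained: the expression tends to $0$ as $z\to0$, is positive for small $z$, and is negative for large $z$.

For a finite set $\Lambda\subset[0,1]$ and $y\ge0$, let $\lfloor y\rfloor_\Lambda$ be the largest element of $\Lambda\cup\{0\}$ that does not exceed $y$.

**Theorem 1.** *If the risk is at most $\varepsilon^*(N,m,p)$, then every choice of time stamps extends to an $(N,m)$-decomposition. With $z$ attaining (2), the grades at time $t_i$ can be taken from*

$$\Lambda_i=\{b^{\,n-i}\mu_j:1\le j\le m\},\qquad \mu_j=\frac{1+z+\dots+z^{m-j}}{P}.$$

*Proof.* Set $\mu_0=1$ and $\mu_{m+1}=0$. Direct substitution gives $\mu_{j+1}=b-(1-\mu_j)/z$ for $0\le j\le m$. Consequently, for $y\le1$ and $w\ge\max(0,b^{n-i}y)$,

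$$\lfloor w\rfloor_{\Lambda_i}\ge b^{n-i}\Big(b-\frac{1-y}z\Big).\tag{3}$$

Indeed, if $\mu_{j+1}\le y\le\mu_j$, then $b^{n-i}\mu_{j+1}$ lies between the two sides. If $y<0$, the right side is negative.

Starting from $v_N=\mathbf 1_F$, define $w_i=B_{i+1}v_{i+1}$ for $0\le i\le n$, and $v_i=\lfloor w_i\rfloor_{\Lambda_i}$ for $1\le i\le n$. We claim that

$$w_i\ge b^{n-i}\Big(1-\frac{1-f_{t_i}}{a^{n-i}}\Big).\tag{4}$$

For $i=n$ this is an equality. If (4) holds for some $i\ge1$, then (3) and $a=zb$ give

$$v_i\ge b^{n-i+1}\Big(1-\frac{1-f_{t_i}}{a^{n-i+1}}\Big).$$

The right side is an increasing affine function of $f_{t_i}$, so applying $B_i$ proves (4) for $i-1$. At $i=0$ we obtain $w_0\ge(a^n-\varepsilon^*)/z^n=p$. ∎

### C. A Staircase Inequality

Competing decompositions can use irregular grades that vary between shots, so their losses must be compared on a common scale. This subsection provides one.

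We identify the line $x/X+y/Y=1$, where $X,Y>0$, with the affine function

$$\ell(u)=u\ln X+(1-u)\ln Y,\qquad u\in[0,1].$$

We write $\sigma(\ell)=\ln(X/Y)$ for the slope of this function. The *point of $\ell$ at parameter $u$* is $(uX,(1-u)Y)$.

**Definition 3 (Convex chain).** A *convex chain* with $r$ edges is the graph of a convex piecewise-linear function through points $V_j=(x_j,y_j)$, where

$$0=x_0<\dots<x_r,\qquad y_0>\dots>y_r=0.$$

Collinear edges are allowed. The *corners* of the chain are $K_j=(x_j,y_{j-1})$ for $1\le j\le r$. Its *profile* is $\Psi=\max_jL_j$, where $L_j$ is the line through $V_{j-1}$ and $V_j$.

Convexity implies $\sigma(L_1)\le\dots\le\sigma(L_r)$. Let $\omega(d)=1/(e^d-1)$, which is decreasing and convex for $d>0$.

**Lemma 2.** *Let $C$ and $C'$ be convex chains with profiles $\Psi$ and $\Psi'$. Suppose $C'$ has $r$ edges and its corners all lie on or below $C$. Then $\Psi>\Psi'$ on $[0,1]$, and*

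$$\int_0^1\omega\big(\Psi(u)-\Psi'(u)\big)\,du\le r.\tag{5}$$

*Proof.* The symbols $V_j,K_j,L_j$ refer to $C'$. We construct a potential that never decreases along a path associated with $C$, apart from jumps at the corners, each of which accounts for at most one unit in (5).

**Step 1: Positivity.** For a point $V=(x,y)$ and a line $\ell$ with intercepts $X,Y$, put $\gamma_V(\ell)=1-x/X-y/Y$. If $W$ is the point of a line $L$ at parameter $u$, the weighted AM–GM inequality gives

$$\gamma_W(\ell)\le1-e^{L(u)-\ell(u)}.\tag{6}$$

The point $W$ of $L_j$ at parameter $u$ lies on or below $C'$. Hence $W\le K_k$ coordinatewise for some $k$, with $W\ne K_k$. Some edge line $\ell$ of $C$ has $\gamma_{K_k}(\ell)\ge0$, and therefore $\gamma_W(\ell)>0$. By (6), $\Psi(u)\ge\ell(u)>L_j(u)$. We can thus define

$$I_j(u)=\int_0^u\omega(\Psi-L_j).$$

**Step 2: The potential.** Suppose $L$ passes through $V=(x,y)$ in the nonnegative quadrant, $\gamma_V(\ell)>0$, and $\ell(u)>L(u)$. Consider

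$$h(\sigma)=-\ln\Big(1-e^{-\ell(u)}\big(xe^{-(1-u)\sigma}+ye^{u\sigma}\big)\Big).$$

This function is convex on the interval where it is finite. That interval contains $\sigma(\ell)$ and $\sigma(L)$, because

$$h(\sigma(\ell))=-\ln\gamma_V(\ell),\qquad h(\sigma(L))=-\ln\big(1-e^{L(u)-\ell(u)}\big).$$

Let $E_V(L,\ell,u)$ be the secant slope of $h$ between these two points:

$$E_V(L,\ell,u)=\frac1{\sigma(\ell)-\sigma(L)}\,\ln\frac{1-e^{L(u)-\ell(u)}}{\gamma_V(\ell)}.\tag{7}$$

If $\sigma(\ell)=\sigma(L)$, use the derivative of $h$. The following properties extend to that case by continuity.

- **(a)** For fixed lines, $\partial_uE_V=\omega(\ell(u)-L(u))$. This follows by differentiating (7).
- **(b)** For fixed $V$, $u$ and $\ell(u)$, the value $E_V$ is nondecreasing in both $\sigma(\ell)$ and $\sigma(L)$. This holds because $h$ is then a fixed convex function.
- **(c)** $E_V=0$ if $x=0$ and $u=0$, or if $y=0$ and $u=1$. In these cases $h$ is constant.
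- **(d)** If $\gamma_{K_j}(\ell)\ge0$, then $E_{V_j}(L_j,\ell,u)\ge E_{V_{j-1}}(L_j,\ell,u)-1$.

To check (d), let $X,Y$ be the intercepts of $\ell$. Then

$$\frac{\gamma_{V_j}(\ell)}{\gamma_{V_{j-1}}(\ell)}=\frac{\gamma_{K_j}(\ell)+(y_{j-1}-y_j)/Y}{\gamma_{K_j}(\ell)+(x_j-x_{j-1})/X}.$$

Without the term $\gamma_{K_j}(\ell)\ge0$, this ratio would be $e^{\sigma(\ell)-\sigma(L_j)}$. It therefore lies between that number and $1$. By (7), $E_{V_{j-1}}-E_{V_j}\in[0,1]$.

**Step 3: The path.** Traverse the supporting lines of the convex function $\Psi$ from $u=0$ to $u=1$, as follows. On a linear piece, keep $\ell$ equal to that piece and increase $u$. At a breakpoint, keep $u$ and $\ell(u)=\Psi(u)$ fixed, and increase $\sigma(\ell)$ from the left derivative to the right derivative. At all times $\ell\le\Psi$.

Let $Z$ be the point of $\ell$ at parameter $u$. Explicitly,

$$Z=\big(ue^{\Psi(u)+(1-u)\sigma(\ell)},\ (1-u)e^{\Psi(u)-u\sigma(\ell)}\big).$$

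It moves continuously from the upper endpoint of $C$ to the lower one. Its abscissa strictly increases and its ordinate strictly decreases.

For $1\le j\le r$, let $Z_j$ be the position with abscissa $x_j$. It exists and has $0<u<1$, since $K_j$ has positive coordinates and lies on or below $C$. Applying AM–GM to an edge line of $C$ that lies on or above $K_j$ gives

$$\Big(\frac{x_j}u\Big)^u\Big(\frac{y_{j-1}}{1-u}\Big)^{1-u}\le e^{\Psi(u)}.$$

The coordinates of $Z_j$ satisfy this relation with equality. Hence $Z_j\ge K_j$, and so $\gamma_{K_j}(\ell)\ge0$ at $Z_j$.

Let $Z_0$ and $Z_{r+1}$ be the ends of the path. Between $Z_j$ and $Z_{j+1}$ we have $Z\ge V_j$ and $Z\ne V_j$, so $\gamma_{V_j}(\ell)>0$. On this arc, define

$$\Theta_j=E_{V_j}(L_{j+1},\ell,u)-I_{j+1}(u),\qquad 0\le j\le r,$$

with $L_{r+1}=L_r$ and $I_{r+1}=I_r$. By (a), $\Theta_j$ is constant while $u$ increases. By (b), it is nondecreasing while $\sigma(\ell)$ increases. By (c),

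$$\Theta_0(Z_0)=0,\qquad\Theta_r(Z_{r+1})=-I_r(1).\tag{8}$$

**Step 4: The jumps.** Put $H_j=I_j-I_{j+1}$. We claim that, at $Z_j$,

$$\Theta_j-\Theta_{j-1}\ge-1+\max_{[0,1]}H_j.\tag{9}$$

If $L_j=L_{j+1}$, this is (d).

Otherwise, let $u^-$ and $u^+$ be the parameters of $V_j$ on $L_{j+1}$ and $L_j$, respectively. By (6), $L_j(u^-)\ge L_{j+1}(u^-)$ and $L_{j+1}(u^+)\ge L_j(u^+)$. The two affine functions therefore cross at some $\bar u\in[u^-,u^+]$. We have $L_j\ge L_{j+1}$ to the left of $\bar u$ and the reverse to its right. In particular, $H_j$ is maximal at $\bar u$.

Let $(\ell,u)$ be the line and parameter at $Z_j$. By Step 1, $\ell$ exceeds both $L_j$ and $L_{j+1}$ at $u$. Since $\gamma_{V_j}(\ell)>0$, (6) also gives $\ell(u^+)>L_j(u^+)$ and $\ell(u^-)>L_{j+1}(u^-)$. Now $\bar u$ belongs to $[u,u^+]$ or to $[u^-,u]$, so $\ell(\bar u)>L_j(\bar u)=L_{j+1}(\bar u)$. Thus $\ell$ exceeds both functions throughout the interval between $u$ and $\bar u$.

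Using (b) at $\bar u$ and then integrating (a), we get

$$
\begin{aligned}
E_{V_j}(L_{j+1},\ell,u)-E_{V_j}(L_j,\ell,u)
&\ge\int_u^{\bar u}\big[\omega(\ell-L_j)-\omega(\ell-L_{j+1})\big]\\
&\ge\int_u^{\bar u}\big[\omega(\Psi-L_j)-\omega(\Psi-L_{j+1})\big]\\
&=H_j(\bar u)-H_j(u).
\end{aligned}
$$

The second inequality uses $\ell\le\Psi$ and the convexity of $\omega$, which makes $\omega(d)-\omega(d+c)$ nonincreasing in $d$ for $c\ge0$. It also holds when $u>\bar u$, since the orientation of the integral and the order of the two lines are then both reversed. Combining this bound with (d) proves (9).

**Step 5: Summation.** The slopes of the $L_j$ are ordered. We can therefore choose $0=\tau_0\le\dots\le\tau_r=1$ so that $\Psi'=L_j$ on each nondegenerate interval $[\tau_{j-1},\tau_j]$. From (8), (9) and monotonicity along the arcs,

$$r\ge I_r(1)+\sum_{j<r}H_j(\tau_j)=\sum_{j=1}^r\big(I_j(\tau_j)-I_j(\tau_{j-1})\big)=\int_0^1\omega(\Psi-\Psi').\qquad∎$$

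For $\alpha,\beta\in(0,1)$, we will use the integral

$$J(\alpha,\beta)=\int_0^1\omega\big(-u\ln\alpha-(1-u)\ln\beta\big)\,du=\frac{\ln(1-\alpha)-\ln(1-\beta)}{\ln\beta-\ln\alpha},$$

where the quotient is extended continuously to $\alpha=\beta$. It is strictly increasing in each argument, and $J(a(z),b(z))=m$. Since $a(z)/b(z)=z$,

$$J(\alpha,\beta)\le m\iff\alpha\le a(\alpha/\beta).\tag{10}$$

### D. The Matching Lower Bound

**Theorem 2.** *Let $T\ge N\ge2$, $m\ge1$ and $\varepsilon>\varepsilon^*(N,m,p)$. There is a finite MDP with one action and exactly known transition probabilities, with every state allowed as an initial state, that has risk less than $\varepsilon$ and no $(N,m)$-decomposition. The constraint is "Bad does not hold at time $T$", written $[H^0\neg Bad]^{[T,T]}$ in Time Window Temporal Logic [11].*

*Proof.* We first defeat one fixed choice of grades, and then all choices together.

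**Step 1: Attainable pairs.** Fix $\Lambda=(\Lambda_1,\dots,\Lambda_n)\in[0,1]^{mn}$. Consider finite probability trees whose leaves all have depth $N$ and are marked good or bad. For a node $\nu$, let $x(\nu)$ be the probability of ending at a bad leaf.

At depth $n$, set $w(\nu)=1-x(\nu)$. At depth $i-1$, where $1\le i\le n$, let $w(\nu)$ be the expectation of $\lfloor w\rfloor_{\Lambda_i}$ over the children of $\nu$. By backward induction, a decomposition on the tree with grades in $\Lambda$ satisfies $v_i\le\lfloor w\rfloor_{\Lambda_i}$ for $1\le i\le n$. Its existence therefore requires $w(\text{root})\ge p$.

Let $U_i$ be the closure of the set of points that are coordinatewise at least $(x(\nu),w(\nu))$ for a depth-$i$ node $\nu$ of some tree. Mixing the successor distributions of two nodes shows that $U_i$ is convex. Nodes with a single child show that $U_{i-1}$ contains all the points $(x(\nu),\lfloor w(\nu)\rfloor_{\Lambda_i})$ with $\nu$ at depth $i$. In particular, $U_i\subseteq U_{i-1}$.

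We will show that $U_0$ contains a point with $x<\varepsilon$ and $y<p$.

**Step 2: A sequence of chains.** The segment $C_n$ from $(0,1)$ to $(1,0)$ lies in $U_n$. Suppose a convex chain $C_i\subset U_i$ has been constructed, with $i\ge1$.

Let $\lambda_0$ be the height of its upper endpoint. Let $\lambda_1>\dots>\lambda_r$ be the positive elements of $\Lambda_i$ strictly below $\lambda_0$, so that $r\le m$, and put $\lambda_{r+1}=0$. For $0\le j\le r$, let $(x_j,\lambda_j)$ be the point of $C_i$ at height $\lambda_j$.

Points of $C_i$ immediately to its right have height below $\lambda_j$. Hence there are depth-$i$ nodes with $w<\lambda_j$ and with $x$ at most $x_j$ plus an arbitrarily small amount. Their values round down to at most $\lambda_{j+1}$. Taking the closure gives

$$(x_j,\lambda_{j+1})\in U_{i-1},\qquad0\le j\le r.$$

If $r=0$, then $(0,0)\in U_0$ and the goal of Step 1 is met. Otherwise, let $C_{i-1}\subset U_{i-1}$ be the lower convex envelope of these points, with vertices marked at $x_0,\dots,x_r$. It is positive before $x_r$ and zero at $x_r$, so it is strictly decreasing. It is thus a convex chain with $r$ edges. Its $j$th corner is coordinatewise at most $(x_j,\lambda_j)\in C_i$, so Lemma 2 applies.

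**Step 3: Accumulating the loss.** Let $\Psi_i$ be the profile of $C_i$. Since $\Psi_n=0$, we have $-\Psi_0=\sum_{i=1}^n(\Psi_i-\Psi_{i-1})>0$. Jensen's inequality and Lemma 2 give

$$\int_0^1\omega(-\Psi_0/n)\le\frac1n\sum_{i=1}^n\int_0^1\omega(\Psi_i-\Psi_{i-1})\le m.$$

Take an edge line $L$ of $C_0$, with intercepts $\alpha^n$ and $\beta^n$. Since $L\le\Psi_0<0$, we have $\alpha,\beta<1$ and $J(\alpha,\beta)\le m$. Put $z=\alpha/\beta$. By (10), every point $(x,y)$ of this edge with $y>0$ satisfies

$$x=\alpha^n-yz^n\le a(z)^n-yz^n\le\varepsilon^*(N,m,y).$$

As a function of $y\in(0,1)$, the last expression is finite and convex, hence continuous. Choose $y\in(0,p)$ with $\varepsilon^*(N,m,y)<\varepsilon$. If $C_0$ reaches height $y$, its point at that height is the required point of $U_0$. If not, its upper endpoint is. The inequalities are strict, so some finite tree has

$$x(\text{root})<\varepsilon,\qquad w(\text{root})<p.\tag{11}$$

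**Step 4: One instance for all decompositions.** The map $(y,\Lambda_i)\mapsto\lfloor y\rfloor_{\Lambda_i}$ is upper semicontinuous and nondecreasing in $y$. For a fixed tree, $w(\text{root})$ is therefore upper semicontinuous in $\Lambda$, and (11) holds on an open set of choices of $\Lambda$. By compactness of $[0,1]^{mn}$, finitely many trees, each with $x(\text{root})<\varepsilon$, cover all choices.

For each of these trees and each of the finitely many choices of time stamps, make a copy of the tree. Insert deterministic steps so that its depth-$i$ nodes are reached at time $t_i$. Take the disjoint union of the copies, label the bad leaves $Bad$, and send every leaf to an unlabeled absorbing state.

From a root, the failure probability is less than $\varepsilon$. From any other state, the process has been absorbed by time $T$, so the failure probability is zero. Finally, any decomposition would restrict to a copy that matches its time stamps and satisfies (11) for its grades. This contradicts Step 1. ∎

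Theorems 1 and 2 show that the answer to Problem 1 is $\varepsilon^*(N,m,p)$.

**Corollary 1.**

*(i) We have $\varepsilon^*(N,1,p)=(1-p^{1/N})^N$. The equal thresholds $Pr_i=p^{1/N}$ attain this value, so they are optimal in the worst case.*

*(ii) For fixed $N$ and $m$, as $\delta=1-p\to0$,*

$$\varepsilon^*(N,m,p)=(1+o(1))\;m\Big(\frac{\delta}{m+N-1}\Big)^{1+(N-1)/m}.$$

*(iii) For $0<\varepsilon<1-p$, let $m^*$ be the least number of grades that suffices for all instances of risk at most $\varepsilon$. Then*

$$\frac{N-1}\rho-\frac12\le m^*\le\frac{N-1}\rho+1,\qquad
\rho=\sup_{\substack{X,Y\in(0,1)\\ \varepsilon/X+p/Y\le1}}\operatorname{LM}\Big(\ln\frac1X,\ln\frac1Y\Big),$$

*where $\operatorname{LM}(s,t)=(s-t)/(\ln s-\ln t)$ is the logarithmic mean.*

*Proof.* (i) Differentiating (2) gives $(1+z)^N=1/p$. Thus $b=p^{1/N}$, and the single grade at $t_i$ is $b^{N-i}$.

(ii) The objective is $z^n(b^n-p)$. It is positive only when $b^n>1-\delta$, which forces $z\to0$. In that range, $b^n=1-(1+o(1))nz^m$. The maximum of $z^n(\delta-nz^m)$ occurs at $z^m=\delta/(m+n)$ and has the stated value.

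(iii) By (2) and (10), $\varepsilon\le\varepsilon^*$ holds exactly when some $X,Y\in(0,1)$ satisfy $\varepsilon/X+p/Y\le1$ and $J(X^{1/n},Y^{1/n})\le m$. Integrating $1/d-1/2\le\omega(d)\le1/d$ places this value of $J$ between $n/\operatorname{LM}-1/2$ and $n/\operatorname{LM}$. ∎

By (iii), at fixed reliability and target, the worst-case number of grades grows linearly with the number of shots.

### E. Known Dynamics and a Single Initial State

The instance in Theorem 2 has many initial states. With only one, the original algorithm does better by a factor that is bounded for fixed $N$. The threshold is the distribution function from Fisher's method of combining tests [12]:

$$\varepsilon^\dagger(N,p)=1-p\sum_{k=0}^{N-1}\frac{\ln^k(1/p)}{k!}.$$

For fixed $N$, it is asymptotic to $(1-p)^N/N!$ as $p\to1$.

**Theorem 3.** *Fix the time stamps, and consider instances with exactly known transition probabilities and one initial state. Risk at most $\varepsilon^\dagger(N,p)$ guarantees an $(N,1)$-decomposition at these time stamps. No larger bound does.*

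*Proof.* Draw the thresholds in (1) independently and uniformly from $[0,1]$. With known probabilities, $B_i$ is a maximum of linear maps and hence convex. Therefore

$$\Pr(s\in A_{i-1})=\mathbb E\,(B_i\mathbf 1_{A_i})(s)\ge(B_i\,\mathbb E\mathbf 1_{A_i})(s).$$

By induction, $\Pr(s\in A_i)\ge f_{t_i}(s)$. The set $W$ of threshold vectors with $A_0=S_0$ thus has volume at least $1-\varepsilon^\dagger$. This is also the volume of $\{\prod_iPr_i<p\}$, because $-\sum_i\ln Pr_i$ is a sum of $N$ independent unit exponentials.

The set $W$ is a finite union of closed boxes $\prod_i[0,q_i]$, one for each possible sequence of accepting sets. If all its vectors had product below $p$, compactness would bound these products by some $p'<p$, and its volume would be too small. So some vector in $W$ has product at least $p$. Decreasing its first coordinate makes the product exactly $p$.

For the converse, let a chain draw and record, in shot $i$, an independent uniform $\xi_i\in\{1/K,\dots,K/K\}$. It succeeds exactly when $\prod_i\xi_i<p$. Its risk tends to $\varepsilon^\dagger$ as $K\to\infty$.

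Given positive thresholds, put $q_j=\lceil K\,Pr_j\rceil/K$. Backward induction shows that a history $(\xi_1,\dots,\xi_i)$ belongs to $A_i$ exactly when $\xi_1\cdots\xi_i\prod_{j>i}q_j<p$. If the thresholds have product $p$, then $\prod_jq_j\ge p$, so the initial state is not in $A_0$. ∎

## V. Numerical Results

The case study in [1] uses four shots, and one of its targets is $p=0.9$. Table I evaluates (2) for these parameters.

**Table I.** Largest risk that guarantees a four-shot decomposition for $p=0.9$ (rounded).

| Grades $m$ | 1 | 2 | 3 | 7 | 15 |
|---|---|---|---|---|---|
| Maximizing $z$ | 0.027 | 0.16 | 0.30 | 0.60 | 0.80 |
| $\varepsilon^*$ | $4.6\times10^{-7}$ | $1.5\times10^{-4}$ | $1.2\times10^{-3}$ | $1.4\times10^{-2}$ | $4.0\times10^{-2}$ |

The one-shot algorithm tolerates risk $0.1$ at this target. In contrast, there is a system that succeeds with probability above $0.999999$ from every state, yet no four-shot choice of time stamps and thresholds in [1] certifies $0.9$.

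With known dynamics and one initial state, the tolerable risk at fixed time stamps rises only to $\varepsilon^\dagger\approx4.7\times10^{-6}$. A second grade raises it by a factor of more than 300, without either restriction. These are worst-case figures, and a particular environment can be much more favorable.

## VI. Conclusion

We determined the exact worst-case reliability needed to divide a probabilistic TL guarantee among $N$ shots with $m$ grades at each time stamp. Explicit grades attain the bound, and no adaptation of the grades or time stamps to the model improves it. For fixed $N$ and $m$, certifying a small failure probability $\delta$ requires risk of order $\delta^{1+(N-1)/m}$ in the worst case.

The lower bound applies to guarantees that pass through graded decompositions, and its compactness step does not bound the size of the hard instance. Finding small hard instances, and selecting the feasible decomposition with the highest reward, remain open.

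## References

[1] X. Lin, A. Koochakzadeh, Y. Yazıcıoğlu, and D. Aksaray, "Reinforcement learning under probabilistic spatio-temporal constraints with time windows," arXiv:2307.15910, 2023.

[2] D. Aksaray, Y. Yazıcıoğlu, and A. S. Asarkaya, "Probabilistically guaranteed satisfaction of temporal logic constraints during reinforcement learning," *IROS*, 2021.

[3] M. Alshiekh, R. Bloem, R. Ehlers, B. Könighofer, S. Niekum, and U. Topcu, "Safe reinforcement learning via shielding," *AAAI*, 2018.

[4] L. Heck, F. Macák, R. Andriushchenko, M. Češka, and S. Junges, "Shields to guarantee probabilistic safety in MDPs," arXiv:2605.10888, 2026.

[5] E. Hamel-De le Court, T. Badings, A. Abate, F. Belardinelli, and F. Fabiano, "Robust shielding for safe reinforcement learning," arXiv:2606.00270, 2026.

[6] C. Neary, C. Verginis, M. Cubuktepe, and U. Topcu, "Verifiable and compositional reinforcement learning systems," arXiv:2106.05864, 2021.

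[7] R. Mazouz, F. B. Mathiesen, L. Laurenti, and M. Lahijanian, "Piecewise stochastic barrier functions," arXiv:2404.16986, 2024.

[8] L. Laurenti and M. Lahijanian, "A unifying perspective for safety of stochastic systems: From barrier functions to finite abstractions," arXiv:2310.01802, 2023.

[9] P. Gopalan, A. Klivans, R. Meka, D. Štefankovič, S. Vempala, and E. Vigoda, "An FPTAS for #Knapsack and related counting problems," *FOCS*, 2011.

[10] R. Canetti, Y. Chen, J. Holmgren, A. Lombardi, G. N. Rothblum, R. D. Rothblum, and D. Wichs, "Fiat–Shamir: From practice to theory," *STOC*, 2019.

[11] C.-I. Vasile, D. Aksaray, and C. Belta, "Time window temporal logic," *Theoretical Computer Science*, vol. 691, 2017.

[12] R. A. Fisher, *Statistical Methods for Research Workers*, 4th ed. Oliver and Boyd, 1932.
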